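# A Short Proof of the Hierarchy Theorem for Not-So-Nearly-Minimal-Size Program Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case, Jain and Suraj studied learners whose final programs must be correct and within a limit-computable function of minimal size. A notation $u$ for a constructive ordinal bounds the mind changes allowed in computing that function. Their main result is that the resulting criteria form strict hierarchies. They proved it in two parts, one for the finite powers of $\omega$ and a coarser one for arbitrary notations. We give one short proof of both parts. It shows that, for every nonzero notation $u$, multiplying $u$ by $\omega$ strictly increases learning power, as they conjectured for suitable $u$. The separation holds against any fixed finite number of anomalies.

## 1 Introduction

Freivalds [Fre75] asked that a learner's final program exceed the minimal one by no more than a computable "fudge factor". Kinber [Kin74] and Chen [Che82] found that this requirement costs learning power. Case, Jain and Suraj [CJS95] recovered part of the loss by computing the fudge factor in the limit. Adapting an idea of Freivalds and Smith [FS93], they graded such factors by ordinal mind change counters and proved that the grading yields strict hierarchies (Theorem 1 below).

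Their proof codes the descent of the opponent's counter into the function being learned. For the finite powers of $\omega$, it uses a normal form for notations and a nested system of pointers. For arbitrary notations, it uses a second class of functions and exponentiation of notations.

The present proof keeps ordinals and learning apart. Lemma 1, which does not mention learning, builds a fudge factor $G$ that catches up somewhere with every function of the lower level. Lemma 2 defeats an arbitrary learner of the lower level by a single loop that never reads a counter. The separating class consists of everything that one fixed machine learns within the factor $G$, so it belongs to the upper level by definition. No counters are coded into functions, and neither normal forms nor exponentiation are needed. The result (Theorem 2) contains both parts of Theorem 1 and the conjecture at the end of [CJS95].

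Several ingredients are borrowed. The loop in Lemma 2 is a version of the cancellation argument on functions of finite support in [Che82]. Its two exits correspond to steps 2.3 and 2.4 in the proof of Theorem 13 of [CJS95]. Functions that display their own program appear in [BB75], and separating classes defined by what a fixed machine learns are used in [CK10]. Lemma 1 uses the finite injury method of Friedberg and Muchnik in its most basic form. Downey and Greenberg [DG20] combine priority arguments with ordinal counters to obtain a related hierarchy of Turing degrees.

Ambainis, Case, Jain and Suraj [ACJS04] later published an extended version of [CJS95], with hierarchies that are tight for natural notations. Only its abstract was available to us. Our comparison of proofs is therefore with [CJS95], and we claim no priority for the statement of Theorem 2.

## 2 Notation

$N$ is the set of natural numbers, and $\langle\cdot,\cdot,\cdot\rangle$ is a computable coding of triples. We fix an acceptable programming system $\varphi$ and write $W_k$ for the domain of $\varphi_k$. For total computable $f$, $\mathrm{MinProg}(f)$ is the least $p$ with $\varphi_p=f$. The sequence $f(0),\dots,f(t-1)$ is written $f[t]$. For a finite sequence $\sigma$, $|\sigma|$ is its length and $\sigma0^j$ is $\sigma$ followed by $j$ zeros. We write $\varphi_p=^n f$ if $\varphi_p$ is undefined or different from $f$ on at most $n$ arguments. *Monotone* means non-decreasing.

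$\mathbf O$ is Kleene's set of ordinal notations, with ordering $<_o$ and addition $+_o$. The notation for $j\in N$ is $\mathbf j$, and $w,w_1,w_2,\dots$ are arbitrary notations for $\omega$. We use the following textbook properties.

**Fact 1** ([Rog67, Sac90])

(a) $<_o$ is a well-founded partial ordering of $\mathbf O$ with least element $\mathbf 0$. Each program for a $<_o$-increasing sequence defines a limit notation, which lies above all terms of the sequence.

(b) For $u\in\mathbf O$, the set $\{a\mid a\le_o u\}$ is recursively enumerable and linearly ordered by $<_o$, and any two of its members can be compared effectively.

(c) $+_o$ is computable. For $z,a,a'\in\mathbf O$, we have $z+_o a\in\mathbf O$ and $z+_o\mathbf 0=z$, and $a<_o a'$ implies $z+_o a<_o z+_o a'$.

Products are as in [CJS95] and associate to the left. Only the following clauses of their definition matter here. Writing $u_j$ for $u\times_o\mathbf j$,
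$$u_0=\mathbf 0,\qquad u_1=u,\qquad u_{j+1}=u_j+_o u\quad(j\ge1).$$
If $w$ is defined by the notations for $j_0<j_1<\cdots$, then $u\times_o w$ is defined by the sequence $u_{j_0},u_{j_1},\dots$. By Fact 1, for every notation $u\ne\mathbf 0$,
$$u_0<_o u_1<_o u_2<_o\cdots<_o u\times_o w. \tag{1}$$

## 3 Not-So-Nearly-Minimal Identification

A *learning machine* $\mathbf M$ is a computable map from finite sequences to programs. (The initial output "?" allowed in [CJS95] can be replaced by $0$ without affecting the criteria below.) We write $\mathbf M(f)=p$ if $\mathbf M(f[t])=p$ for all large $t$.

**Definition 1** ([Gol67, BB75, CS83]) $\mathbf M$ *$\mathbf{Ex}^n$-identifies* a total computable $f$ iff $\mathbf M(f)$ exists and $\varphi_{\mathbf M(f)}=^n f$.

**Definition 2** ([CJS95]) Let $u\in\mathbf O$. A function $g:N\to N$ is *$\lim_u$-computable* iff there are a computable *approximation* $h:N^2\to N$ and a computable *counter* $c:N^2\to\mathbf O$ such that, for all $x$ and $t$,

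(a) $g(x)=\lim_{s}h(x,s)$;

(b) $c(x,0)=u$ and $c(x,t+1)\le_o c(x,t)$;

(c) if $h(x,t+1)\ne h(x,t)$, then $c(x,t+1)<_o c(x,t)$.

**Definition 3** ([CJS95]) A class $\mathcal S$ of total computable functions is in $\mathbf{Lim}_u\mathbf{Mex}^n$ iff there are a machine $\mathbf M$ and a monotone $\lim_u$-computable $g$ such that, for each $f\in\mathcal S$, $\mathbf M$ $\mathbf{Ex}^n$-identifies $f$ and $\mathbf M(f)\le g(\mathrm{MinProg}(f))$.

The superscript is dropped when $n=0$. The case $u=\mathbf 0$, in which $g$ is computable, is called $\mathbf{Mex}^n$. Allowing every monotone $g$ that has a computable approximation gives $\mathbf{LimMex}^n$.

The result to be reproved consists of Theorems 13 and 14 of [CJS95].

**Theorem 1** ([CJS95])

(a) For all $m,n\in N$ and all $w_1,\dots,w_{m+1}$,
$$\mathbf{Lim}_{w_1\times_o\cdots\times_o w_{m+1}}\mathbf{Mex}-\mathbf{Lim}_{w_1\times_o\cdots\times_o w_m}\mathbf{Mex}^n\ne\emptyset,$$
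where the empty product is $\mathbf 1$.

(b) Every $u\in\mathbf O$ has some $v>_o u$ with $\mathbf{Lim}_v\mathbf{Mex}-\mathbf{Lim}_u\mathbf{Mex}^n\ne\emptyset$ for all $n\in N$.

## 4 The Constructive Ordinal Hierarchy

**Convention 1** In Sections 4.1 and 4.2, $u$ and $v$ are notations such that $u\ne\mathbf 0$ and $u_j<_o v$ for all $j$. By (1), $v=u\times_o w$ is an example.

### 4.1 A Large Fudge Factor

For $k\in N$ and $a\le_o u$, put $\rho(k,a)=u_{2k+1}+_o a$. By Fact 1(c), $\rho(k,a)$ is strictly increasing in $a$, and $u_{2k+1}\le_o\rho(k,a)\le_o u_{2k+2}$. So $\rho$ is a computable, strictly increasing map from the lexicographically ordered pairs $(k,a)$ to the notations below $v$. This is all the ordinal arithmetic that the two lemmas need.

**Lemma 1** There is a monotone $\lim_v$-computable $G$ such that, for every $\lim_u$-computable $b$, monotone or not, some $x$ satisfies $b(x)\le G(x)$.

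PROOF. By Fact 1(b), we can effectively list the quadruples $(k,x,a,y)$ with $\langle x,a,y\rangle\in W_k$ and $a\le_o u$, so that each occurs infinitely often. Intuitively, such an entry says that the $k$-th approximation, on input $x$, guesses $y$ with its counter at $a$.

Each $k$ has a *marker* $x_k$, initially $0$, and a *record* $a_k$, initially a symbol $\infty$ regarded as above all notations.

> **Stage $s$.** Let $(k,x,a,y)$ be entry $s$ of the list. If $x=x_k$, $a<_o a_k$ and $y\le s$, then $k$ *acts*: it sets $a_k:=a$ and *resets* every $j>k$ by setting $x_j:=s+1$ and $a_j:=\infty$.

Markers never decrease, and they are at most $s$ when stage $s$ begins. Call $s$ an *$x$-stage* if some $k$ acts at stage $s$ with $x_k\le x\le s$. Its *label* is $(k,a)$, where $a$ is the new record. Define
$$G(x)=\max\bigl(\{x\}\cup\{s\mid s\text{ is an }x\text{-stage}\}\bigr).$$

*$G$ is well defined and $\lim_v$-computable.* Let $s<s'$ be $x$-stages with labels $(k,a)$ and $(k',a')$. After stage $s$, the markers of all $j>k$ exceed $x$, so $k'\le k$. If $k'=k$, then $k$ was not reset in between, since that would have moved its marker above $x$. In that case $a'<_o a$. So the labels of the $x$-stages decrease lexicographically, and there are finitely many $x$-stages.

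At time $t$, approximate $G(x)$ by using only the $x$-stages below $t$. Let the counter be $\rho$ of the label of the last of these, or $v$ if there is none. This satisfies Definition 2.

*$G$ is monotone.* If $x\le x'$, then every $x$-stage is either smaller than $x'$ or an $x'$-stage.

*$G$ catches up with $b$.* By induction, each $k$ acts finitely often: once all $j<k$ have stopped acting, $k$ is never reset, and each of its actions lowers $a_k$.

Let $b$ have approximation $h$ and counter $c$, and choose $k$ with
$$W_k=\{\langle x,c(x,t),h(x,t)\rangle\mid x,t\in N\}.$$
Let $x$ be the final value of $x_k$, and let $a$ be the final, hence least, value of $c(x,\cdot)$. By Definition 2, the only entry of the form $(k,x,a,y)$ has $y=b(x)$. This entry occurs infinitely often, so $k$ eventually acts on it, say at stage $s$. Then $s$ is an $x$-stage, and $b(x)\le s\le G(x)$. ■

### 4.2 Hard Functions of Finite Support

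By the s-m-n theorem, there is a computable $r$ such that program $r(q,i)$ copies $\varphi_q(0),\varphi_q(1),\dots$ until it has copied $i$ nonzero values, and gives $0$ on all later arguments. Define a machine $\mathbf L$ by $\mathbf L(f[0])=0$ and, for $t>0$,
$$\mathbf L(f[t])=r\bigl(f(0),\ \text{the number of nonzero terms of }f[t]\bigr).$$
Suppose that $f$ is nonzero on exactly $i$ arguments, and that $\varphi_{f(0)}$ agrees with $f$ on an initial segment containing them all. Then $\mathbf L$ $\mathbf{Ex}$-identifies $f$, with $\mathbf L(f)=r(f(0),i)$. This holds even if $\varphi_{f(0)}$ is not total.

**Lemma 2** Let $\mathbf M$ be a machine, let $n\in N$, and let $g$ be monotone and $\lim_u$-computable. There is a $\lim_u$-computable $b$ such that, for each $x$, some total computable $f$ satisfies the following.

(a) $\mathbf L$ $\mathbf{Ex}$-identifies $f$, and $\mathbf L(f)\le b(x)$.

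(b) If $\mathbf M$ $\mathbf{Ex}^n$-identifies $f$, then $\mathbf M(f)>g(\mathrm{MinProg}(f))$.

(c) $\mathrm{MinProg}(f)\ge x$.

PROOF. Let $g$ have approximation $h$ and counter $c$. By the recursion theorem, there is a 1–1 computable $e$ such that program $e(x,y)$ behaves as described below, where
$$m_x=\max\{e(x,y)\mid y\le x\}.$$
(Write the description with $e(x,y)=S(d,x,y)$, where $S$ is 1–1, computable and satisfies $\varphi_{S(d,x,y)}(z)=\varphi_d(\langle x,y,z\rangle)$. Kleene's recursion theorem then supplies $d$.)

The program computes the union of the successive values of a finite sequence $\sigma$. Initially, $\sigma$ has the single term $e(x,y)$. The program repeats the following round forever.

> **Round.** Search by dovetailing for a $t\ge|\sigma|$ such that $p=\mathbf M(\sigma0^{t-|\sigma|})$ satisfies one of these conditions:
>
> (i) $p>h(m_x,t)$;
>
> (ii) $p\le h(m_x,t)$, $\varphi_p(t)$ halts with value $0$, and $p$ has so far been struck at most $n$ times.
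>
> For the first $t$ found, extend $\sigma$ by zeros to length $t$. In case (i), append $0$. In case (ii), append $1$ and *strike* $p$.

Fix $x$. For $y\le x$, let $f_y$ be $\varphi_{e(x,y)}$ with $0$ filled in wherever it is undefined. We show that every $f_y$ satisfies (a) and (b), and that some $f_y$ satisfies (c).

(a) Let $B_x=\max_t h(m_x,t)$, which exists since $h(m_x,\cdot)$ converges. Only programs $p\le B_x$ are struck, each at most $n+1$ times. So $f_y$ is nonzero on at most $1+(n+1)(B_x+1)$ arguments, and in particular it is computable. Since $f_y(0)=e(x,y)$, the machine $\mathbf L$ $\mathbf{Ex}$-identifies $f_y$, and its final program is at most
$$b(x)=\max\{\,r(e(x,y),i)\mid y\le x,\ i\le 1+(n+1)(B_x+1)\,\}.$$
To approximate $b(x)$ at time $t$, replace $B_x$ by $\max_{t'\le t}h(m_x,t')$. This approximation changes only when $h(m_x,\cdot)$ does. Hence $b$ is $\lim_u$-computable, with counter $c(m_x,t)$.

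(b) Suppose $\mathbf M(f_y)=p$ and $\varphi_p=^n f_y$. Each strike of $p$ creates a new argument at which $\varphi_p$ is $0$ and $f_y$ is $1$. So $p$ is struck at most $n$ times in all.

If some round never ended, $f_y$ would be that round's $\sigma$ followed by zeros. Every large $t$ would then have $\mathbf M(\sigma0^{t-|\sigma|})=p$ and $\varphi_p(t)=0$, and so would satisfy (i) or (ii), a contradiction. Thus every round ends. It follows that $\varphi_{e(x,y)}=f_y$, and so $\mathrm{MinProg}(f_y)\le m_x$.

There are only finitely many strikes, so infinitely many rounds end by (i). Hence $\mathbf M(f_y[t])>h(m_x,t)$ for infinitely many $t$. Taking limits gives $p>g(m_x)\ge g(\mathrm{MinProg}(f_y))$.

(c) The functions $f_0,\dots,f_x$ differ pairwise at $0$. Their minimal programs are therefore $x+1$ distinct numbers, and one of these is at least $x$. ■

### 4.3 The Separation

**Theorem 2** Suppose $u,v\in\mathbf O$, $u\ne\mathbf 0$, and $u\times_o\mathbf j<_o v$ for all $j\in N$. Then
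$$\mathbf{Lim}_v\mathbf{Mex}-\bigcup_{n\in N}\mathbf{Lim}_u\mathbf{Mex}^n\ne\emptyset.$$
In particular, this holds for $v=u\times_o w$.

PROOF. Take $G$ from Lemma 1, and let
$$\mathcal S=\{f\mid \mathbf L\ \mathbf{Ex}\text{-identifies }f\text{ and }\mathbf L(f)\le G(\mathrm{MinProg}(f))\}.$$
Then $\mathbf L$ and $G$ witness $\mathcal S\in\mathbf{Lim}_v\mathbf{Mex}$.

Suppose $\mathbf M$ and $g$ witness $\mathcal S\in\mathbf{Lim}_u\mathbf{Mex}^n$. Take $b$ from Lemma 2, then $x$ with $b(x)\le G(x)$, and then the $f$ that Lemma 2 provides for this $x$. By parts (a) and (c) of that lemma, $\mathbf L$ $\mathbf{Ex}$-identifies $f$ and
$$\mathbf L(f)\le b(x)\le G(x)\le G(\mathrm{MinProg}(f)).$$
So $f\in\mathcal S$. By part (b), $\mathbf M$ and $g$ fail on $f$, a contradiction. ■

PROOF OF THEOREM 1. For (a), apply Theorem 2 to $u=w_1\times_o\cdots\times_o w_m$ and $v=w_1\times_o\cdots\times_o w_{m+1}$. If $m\ge1$, its hypothesis holds by (1). If $m=0$, it holds because $\mathbf 1\times_o\mathbf j=\mathbf j<_o w_1$.

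For (b) with $u\ne\mathbf 0$, take $v=u\times_o w$. For $u=\mathbf 0$, take $v=w$ and use the case $m=0$ of (a), since computable functions are $\lim_{\mathbf 1}$-computable. ■

Since $\mathbf{Lim}_v\mathbf{Mex}\subseteq\mathbf{LimMex}$, we also recover Theorem 4 and Corollary 3 of [CJS95].

**Corollary 1** For all $u\in\mathbf O$ and $n\in N$, $\mathbf{LimMex}\not\subseteq\mathbf{Lim}_u\mathbf{Mex}^n$. In particular, $\mathbf{LimMex}\not\subseteq\mathbf{Mex}^n$.

The conjecture of [CJS95] asks that the step from $u$ to $u\times_o w$ be strict for a suitable notation $u$ of each (nonzero) constructive ordinal. Theorem 2 shows that every notation is suitable.

Two earlier results, neither used above, show that Theorem 2 is sharp. No $v$ with $u\le_o v<_o u\times_o w$ gives more learning power than $u$ [CJS95, Theorem 12]. Also, the fixed bound $n$ cannot be relaxed to "finitely many anomalies", since computable fudge factors then cost no learning power [Che82].
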